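# The number of ratio tests needed to solve the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest algorithm chooses each entering arc by a ratio test, which finds an arc of least reduced cost between a set of supply nodes and a set of demand nodes. Papamanthou, Paparrizos, Samaras and Stergiou constructed $n\times n$ assignment problems on which it needs $n(n-1)/2$ iterations. We study all algorithms that read a real cost matrix only through such tests, and we count only the tests. For deterministic algorithms and $n\ge2$, the optimal worst case number of tests is exactly $n(n+1)/2$. The dual forest algorithm, with its $n$ initial tests, attains it. Randomization removes almost a factor of $n$. For every $\varepsilon>0$ we give an algorithm that always finds an optimal assignment and performs $O(n^{1+\varepsilon})$ tests in expectation on every fixed real matrix. At least $n$ tests are necessary.

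*MSC:* 90C08; 90C27; 68Q25

*Keywords:* Assignment problem; Ratio test; Worst case examples; Randomized algorithm

## 1. Introduction

Many algorithms for the Assignment Problem (AP) need about $n^2/2$ iterations in the worst case. They include the Hungarian method [1], Balinski's signature method [2], the exterior point algorithm of Paparrizos [3], the dual forest algorithm [4] and Akgül's primal simplex algorithm [5]. Papamanthou et al. [6] proved that the bound $n(n-1)/2$ of the dual forest algorithm is attained. They also found experimentally that their examples are about as hard for two other exterior point algorithms.

Is the quadratic count a property of these algorithms, or of the problem? The algorithms share one operation, the search for an arc of least reduced cost between two sets of nodes. We call it a ratio test, and we ask how many such tests any algorithm needs.

Related questions have been studied for unweighted graphs and for bounded data. Nisan [7] introduced a query model for bipartite matching in which each query concerns one supply node. The closest work to ours is that of Blikstad et al. [8]. They find a maximum cardinality matching with $O(\log^2 n)$ queries per node, each asking whether two sets of nodes are joined by an edge. They obtain a similar communication bound for polynomially bounded integer costs. Their method uses cutting planes, and its iteration bound grows with the logarithm of the largest cost. The oracle algorithm of Dadush et al. [9] is quadratic in the dimension and, on the dual of the AP, depends on the costs through a condition number. Clarkson's algorithm [10] has no such dependence, but its samples would here be as large as the whole matrix. We know of no published subquadratic bound on the number of tests for arbitrary real costs.

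In this paper we determine the deterministic number of tests exactly, and the randomized number up to a factor $n^{\varepsilon}$.

- For every correct deterministic algorithm and every $n\ge2$ we construct an integer matrix, with entries of $O(n^2)$ bits, that forces $n(n+1)/2$ tests. Hence no deterministic algorithm in this model saves even one test over the dual forest algorithm in the worst case.
- A randomized algorithm that never errs needs only $O(n^{1+\varepsilon})$ tests in expectation, for any real matrix fixed before its random choices.

The second statement is the main result. It concerns tests and not running time. The algorithm is not a pivoting method, and between tests it solves convex programs exactly on data that it already knows.

The algorithm follows a path of ellipsoids inside the dual polyhedron, with a random safety margin for each arc. The margins ensure that, in expectation, few arcs influence the path and that they seldom change. The ellipsoids define resistance metrics on the nodes, and this allows the changing arcs to be sampled with ratio tests.

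Several ingredients are borrowed. Inscribed ellipsoids go back to John [11] and Tarasov et al. [12], and related weighted paths were used by Lee and Sidford [13]. Sampling and lazy updating of arcs along a path appear in van den Brand et al. [14]. The dyadic decomposition in Lemma 6 is the classical Rademacher–Menshov device.

Section 2 gives the definitions, and Section 3 treats deterministic algorithms. Section 4 develops the tools for the randomized algorithm, which is stated and analysed in Section 5. Section 6 concludes.

## 2. Basic definitions

### 2.1. Mathematical formulation

Let $S$ and $D$ be the sets of supply and demand nodes, with $|S|=|D|=n$, and let $E=S\times D$. The AP is

$$\min\Big\{\sum_{(i,j)\in E}c_{ij}x_{ij}\;:\;\sum_j x_{ij}=1\ (i\in S),\ \ \sum_i x_{ij}=1\ (j\in D),\ \ x\ge0\Big\}.$$

Given prices $u,v$, the reduced cost of arc $(i,j)$ is $c_{ij}-u_i-v_j$. An assignment is optimal if, for some prices, its arcs have reduced cost zero and no arc has negative reduced cost.

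We remove degeneracy by the usual perturbation. Let (TP) be the transportation problem with costs $c$ in which every supply is $n+2$, the last demand is $2n+1$, and every other demand is $n+1$. The total supply is $X=n(n+2)$.

Fix $v_n=0$ and regard the other prices as a vector $z\in\mathbb R^d$, where $d=2n-1$. For $i\in S$ let $p_i$ be the unit vector of the coordinate $u_i$. For $j\in D$ let $p_j$ be minus the unit vector of $v_j$, or zero for the last demand node. For $e=(i,j)$ put $a_e=p_i-p_j$, so that $a_e\cdot z=u_i+v_j$. The constraints of (TP) take the form

$$\sum_e x_ea_e=b,\qquad x\ge0 .$$

Let $\mathbf 1$ be the price vector with all $u_i=1$ and all $v_j=0$. Then $a_e\cdot\mathbf 1=1$ and $b\cdot\mathbf 1=X$. The vectors $a_e$ of a spanning tree form a basis of determinant $\pm1$, in which every $a_f$ has coefficients in $\{0,\pm1\}$.

Delete an arc from a spanning tree. Suppose that the part without the last demand node has $k$ supply nodes and $l$ demand nodes. The basic flow on the deleted arc is $\pm((n+1)(k-l)+k)$ in (TP) and $\pm(k-l)$ in the AP, with the same choice of sign. Since $0\le k\le n$, a feasible tree of (TP) has all its flows at least 1, and it contains an assignment.

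If $F\subseteq E$ carries a feasible flow, then (TP) restricted to $F$ has an optimal tree, with prices whose reduced costs vanish on the tree and are nonnegative on $F$. If they are nonnegative on all of $E$, the assignment in the tree is optimal.

### 2.2. Ratio tests

A *rectangle* is a set $S'\times D'$ with $S'\subseteq S$ and $D'\subseteq D$. A *ratio test* specifies a nonempty rectangle and real prices $u,v$. It returns an arc attaining

$$\min\{c_{ij}-u_i-v_j: i\in S',\ j\in D'\},\tag{1}$$

together with its cost. Ties are broken by a fixed order of the arcs. An algorithm has no other access to $c$, and all its other computations are free.

Reading one entry, finding a row minimum and pricing all arcs by Dantzig's rule are special cases of (1). The dual forest algorithm makes $n$ tests to initialize and one test in each of its at most $n(n-1)/2$ iterations [4,6].

## 3. Worst case examples for deterministic algorithms

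The following upper bound is known. We include the Hungarian argument for completeness.

**Lemma 1.** *The AP can be solved deterministically with $n(n+1)/2$ ratio tests.*

**Proof.** Before stage $k$, rows $1,\dots,k-1$ are assigned along arcs of reduced cost zero, and these rows contain no negative reduced cost. Start with $S'=\{k\}$ and $D'=D$.

Test $S'\times D'$, obtaining an arc $(g,h)$ of reduced cost $\delta$. Add $\delta$ to $u_i$ for $i\in S'$ and subtract it from $v_j$ for $j\notin D'$. We have $\delta\ge0$ except possibly in the first test, when $D'=D$. Hence rows $1,\dots,k$ have no negative reduced cost, while the assigned arcs and the arcs returned in this stage have reduced cost zero.

If $h$ is unassigned, augment along these arcs and end the stage. Otherwise remove $h$ from $D'$, add its partner to $S'$ and repeat. Stage $k$ uses at most $k$ tests. □

**Theorem 2.** *Let $n\ge2$. For every correct deterministic algorithm there is a matrix of nonnegative integers smaller than $5^{n(n+1)/2}$ on which it performs at least $n(n+1)/2$ ratio tests. This holds even if a test may use any nonempty set of arcs, and any numbers $P_{ij}$ in place of $u_i+v_j$.*

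**Proof.** Put $N=n(n+1)/2-1$ and $\delta_k=5^{N-k}$. We answer the first $N$ tests while maintaining numbers $\bar u_i,\bar v_j$, initially zero. At first all arcs are *free*.

If the set of test $k$ contains free arcs, choose one of them, $(g,h)$, that minimizes $\bar u_i+\bar v_j-P_{ij}$. *Fix* its cost as

$$c_{gh}=\bar u_g+\bar v_h+\delta_k .$$

Then add $2\delta_k$ to all $\bar u_i$ with $i\ne g$ and to all $\bar v_j$ with $j\ne h$. In every case, answer the test with the best fixed arc of its set. After $N$ tests, or earlier if the algorithm stops, give each free arc the cost $\bar u_i+\bar v_j$. All entries are smaller than $5^N$.

When $(g,h)$ is fixed, $\bar u_i+\bar v_j$ rises by at least $2\delta_k$ on every other arc, and it never falls. So the arcs that remain free are strictly worse than $(g,h)$ in test $k$. All answers are therefore correct for the final matrix. Under the final prices $\bar u,\bar v$, free arcs have reduced cost zero. The arc fixed at test $k$ has reduced cost at least

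$$\delta_k-4\sum_{l=k+1}^N\delta_l=1 .$$

Suppose that the algorithm stops within $N$ tests and outputs an assignment $M$. If $M$ contains a free arc, raise the cost of that arc until $M$ is not optimal. No answer changes, so the algorithm is incorrect.

Otherwise all $n$ arcs of $M$ are fixed, and fewer than $n(n-1)/2$ other arcs are fixed. Each pair $(i,j),(i',j')$ of arcs of $M$ determines the pair $(i,j'),(i',j)$, and these $n(n-1)/2$ pairs are disjoint. One of them consists of two free arcs. Exchanging it into $M$ lowers the cost, so again the algorithm is incorrect. □

## 4. Methodology

Fix an integer $q\ge5$ and put $W=n^{2/q}$. From now on $n$ is sufficiently large in terms of $q$. The notation $\tilde O$ hides constants and powers of $\log n$ that depend only on $q$.

### 4.1. Ellipsoids with random margins

Let $U_e$, $e\in E$, be independent exponential variables of mean 1. The *margin* of arc $e$ is

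$$\omega_e=\min\{W,\max\{1,U_e^{-1/q}\}\}.$$

Let $r\in\mathbb R^E$. Consider a pair $(y,B)$, where $y\in\mathbb R^d$ and $B$ is symmetric positive definite. The *slack*, *width* and *depth* of arc $e$ are

$$s_e=r_e-a_e\cdot y,\qquad \nu_e=\|Ba_e\|,\qquad \rho_e=s_e/\nu_e .$$

For $F\subseteq E$ define the convex program

$$Q(F,r):\qquad \max\ \operatorname{val}(y,B)=b\cdot y+\ln\det B\quad\text{s.t.}\quad s_e\ge\omega_e\nu_e\quad(e\in F).$$

It is *normalized* if $r\ge0$ on $F$ and $r=0$ on a feasible tree $T\subseteq F$. Lemmas 3–5 concern normalized programs and hold for any margins in $[1,W]$.

We shall use the pair $(y^\circ,B^\circ)=(-\mathbf 1/X,\ n^{-5}I)$. Its value is at least $-11n\ln n$, and it gives depth at least $n^2$ to every arc with $r_e\ge0$.

**Lemma 3.** *An optimal pair exists. For every optimal pair there is a feasible flow $x$, supported on tight constraints, such that the weights $w_e=x_es_e$ and the unit vectors $\bar a_e=Ba_e/\nu_e$ satisfy*

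$$\sum_e w_e\bar a_e\bar a_e^{T}=I.\tag{2}$$

*In particular $w_e\le1$ and $\sum_e w_e=d$. The optimal value lies in $[-11n\ln n,0]$, and*

$$|a_f\cdot y|\le d,\qquad n^{-4}\le\nu_f\le d\qquad(f\in E).\tag{3}$$

**Proof.** For a feasible pair, $b\cdot y\le-\sum_{e\in T}s_e$, because the flows on $T$ are at least 1. Hadamard's inequality gives $\det B\le\prod_{e\in T}\nu_e\le\prod_{e\in T}s_e$. Hence

$$\operatorname{val}(y,B)\le\sum_{e\in T}(\ln s_e-s_e)\le0.$$

It follows that the feasible superlevel sets are compact. The pair $(y^\circ,B^\circ)$ is strictly feasible, so an optimum and Lagrange multipliers $x\ge0$ exist.

Stationarity gives $\sum x_ea_e=b$ and $BZ+ZB=2B^{-1}$, where $Z=\sum x_e\omega_ea_ea_e^T/\nu_e$. In an eigenbasis of $B$, the second equation yields $Z=B^{-2}$. This is (2).

Next,

$$\sum_{e\in T}s_e\le-b\cdot y=\sum_e x_e(s_e-r_e)\le d.$$

Expanding $a_f$ in the tree basis gives both upper bounds in (3).

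Finally, put $\theta=1/(2WX)$. Since $\|a_e\|\le\sqrt2$, the pair $(y-\mathbf 1/X,\ (B^2+\theta^2I)^{1/2})$ is feasible. Optimality gives $\ln\det(I+\theta^2B^{-2})\le2$. So every eigenvalue of $B$ is at least $\theta/3\ge n^{-4}$, and we use $\|a_f\|\ge1$. □

We now compare an optimal pair $(y,B)$ with an arbitrary pair $(y',B')$. Put

$$\Gamma=\operatorname{val}(y,B)-\operatorname{val}(y',B'),\qquad C=(B^{-1}B'^2B^{-1})^{1/2},\qquad \varphi(\lambda)=\lambda-1-\ln\lambda\ge0 .$$

Then $\nu'_f/\nu_f=\|C\bar a_f\|$ and $\det C=\det B'/\det B$. Define

$$\operatorname{dist}=\max_{f\in E}\frac{|\nu_f'-\nu_f|+|a_f\cdot(y'-y)|}{\nu_f},\qquad g_e=\frac{r_e-a_e\cdot y'-\omega_e\nu'_e}{s_e}\quad(w_e>0).$$

Suppose that $\operatorname{dist}\le1/2$, that $\rho_f\ge1$, and that both slacks are computed with the same $r$. Then

$$|\ln(s'_f/s_f)|+|\ln(\nu'_f/\nu_f)|\le2\operatorname{dist}.\tag{4}$$

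**Lemma 4.**

(i) $\Gamma\ge\operatorname{tr}\varphi(C)+\sum w_eg_e$.

(ii) *If $\operatorname{tr}\varphi(C)+\sum w_e|g_e|\le\eta\le1/20$, then $\operatorname{dist}\le5W\sqrt\eta$. In particular this holds if $(y',B')$ is feasible and $\Gamma\le\eta\le1/20$, so the optimum is unique.*

(iii) *If $(y',B')$ is feasible for $Q(F,r')$ with $r'\le r$, and has slacks $s'_e$ and depths $\rho'_e$ there, then*

$$\Gamma\ge\sum_e w_e\big[\varphi(s'_e/s_e)+\ln(\rho'_e/\omega_e)\big].$$

**Proof.** (i) By Lemma 3,

$$b\cdot(y-y')=\sum w_e\big(g_e+\|C\bar a_e\|-1\big)\ge\sum w_eg_e+\operatorname{tr}C-d .$$

Here we used $\|C\bar a_e\|\ge\bar a_e^TC\bar a_e$ and (2). Now subtract $\ln\det C$.

(ii) If $\varphi(\lambda)\le1/20$, then $|\lambda-1|\le1/2$ and $\varphi(\lambda)\ge\frac29(\lambda-1)^2$. Hence $\|C-I\|_F^2\le9\eta/2$ in the Frobenius norm.

Let $\delta=B^{-1}(y'-y)$. For $w_e>0$ we have $g_e=1-\|C\bar a_e\|-\bar a_e\cdot\delta/\omega_e$. Therefore

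$$|\bar a_e\cdot\delta|\le W\big(|g_e|+\|(C-I)\bar a_e\|\big).$$

By (2) and the Cauchy–Schwarz inequality,

$$\|\delta\|^2=\sum w_e(\bar a_e\cdot\delta)^2\le W\|\delta\|\big(\eta+\|C-I\|_F\big).$$

Thus $\operatorname{dist}\le\|C-I\|_F+\|\delta\|\le5W\sqrt\eta$.

(iii) Since $r'\le r$,

$$b\cdot(y-y')\ge\sum w_e(s'_e/s_e-1)=\sum w_e\big[\varphi(s'_e/s_e)+\ln(\rho'_e/\omega_e)+\ln\|C\bar a_e\|\big].$$

Concavity of the logarithm gives $\ln\|C\bar a_e\|\ge\bar a_e^T(\ln C)\bar a_e$. By (2), the last terms sum to at least $\ln\det C$. □

We record two further facts. By convexity, constraints that are not tight can be relaxed or dropped without changing the optimum. Also, raising each $r_e$ by at most $\eta$ raises the optimal value by at most $\eta X$, as one sees by replacing $y$ with $y-\eta\mathbf 1$.

**Lemma 5.** *Let $e\in F$ have depth $\rho$ at the optimum, and raise its margin to $\hat\omega\le W$. Let $0<\xi\le(20W)^{-2}$.*

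(a) *If $\rho\ge\hat\omega$, the optimum does not change.*

(b) *If $\ln\rho\ge\ln\hat\omega-\xi$, then $\ln s_e$ changes by at most $20W\sqrt\xi$.*

(c) *If $\ln\rho\le\ln\hat\omega-\xi$, the new weight of $e$ is at least $\xi/(100W^2)$.*

**Proof.** Part (a) is clear. For the other parts we apply Lemma 4 at the new optimum.

Every pair on the segment from the new optimum to the old one has $\Gamma\le0$. It also satisfies all constraints except possibly that of $e$. By Lemma 4(i),

$$\operatorname{tr}\varphi(C)+\sum_f w_f|g_f|\le2w_e\max\{0,-g_e\},\tag{5}$$

where the right side is zero if $w_e=0$.

In case (b), the old optimum has $g_e=\|C\bar a_e\|(\rho/\hat\omega-1)\ge-\xi\|C\|$. So $\varphi(\|C\|)\le2\xi\|C\|$, which forces $\|C\|\le2$. The left side of (5) is then at most $4\xi$. Lemma 4(ii) and (4) give the claim.

In case (c), $\ln\rho_e$ falls by at least $\xi$ along the segment. By (4), some pair on the segment has $\operatorname{dist}=\xi/2$. There $w_e|g_e|\le w_e\xi/2$. Now (5) and Lemma 4(ii) give $\xi/2\le5W\sqrt{w_e\xi}$. □

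### 4.2. The path and the changes of its arcs

Fix an optimal tree of (TP), independently of the margins. Let $z^*$ be its prices and let $\sigma_e=c_e-a_e\cdot z^*\ge0$.

For a *time* $t\ge0$, let $s_e(t),\nu_e(t),\rho_e(t),w_e(t)$ refer to the optimum of $Q(E,t\sigma)$, with the multipliers of least norm. Let $\Phi(t)$ be its value, which is nondecreasing in $t$. We add an artificial time $-1$, with the pair $(y^\circ,B^\circ)$ and $r=0$.

The translation $y\mapsto y+tz^*$ turns $Q(E,t\sigma)$ into $Q(E,tc)$ and preserves slacks and widths. So the path can be described without knowing $z^*$.

We say that arc $e$ *changes* on $[t',t]$ if

$$s_e(t')\ge2s_e(t)\qquad\text{or}\qquad\nu_e(t)\ge2\nu_e(t').$$

By (3), every arc changes on $[-1,0]$. Consider finite families of intervals $[t',t]$ with disjoint interiors, such that $e$ changes on each of them and $\rho_e(t)\le W/2$. Let $V_e$ be the supremum of $\sum\rho_e(t)^{-q}$ over these families. Taking the supremum will allow the algorithm to choose its times adaptively.

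**Lemma 6.** $\ \mathbb E\sum_eV_e=\tilde O(nW^8)$.

**Proof.** *A fixed grid.* Take the times $-1$, $0$ and $jn^{-7}/\sigma_f$, for $\sigma_f>0$ and $1\le j\le n^{10}$. Add further times until there are $2^J+1$ of them, with $J=O(\log n)$. This grid does not depend on the margins. In this proof we denote grid times by their indices $0,\dots,2^J$, in increasing order.

By (3), an arc with $r_f\ge n^3$ has depth greater than $W$. So replacing $r_f$ by $\min\{r_f,n^3\}$ does not affect the optimum. Rounding a time down to the grid changes each of these truncated numbers by at most $n^{-7}$, and hence changes $\Phi$ by at most $n^{-7}X$. Lemma 4(ii), (3) and (4) show that $\ln s_e$ and $\ln\nu_e$ change by at most $1/n$, provided that $t\sigma_e<n^3$.

This condition holds at both ends of every interval counted in $V_e$. Losing a factor 2 in $V_e$, we may therefore assume that the intervals have grid endpoints, that the changes are by a factor of at least $1.9$, and that the final depths are at most $0.6W$.

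*A budget.* Call $(k,l)$ *dyadic* if $l-k$ is a power of two that divides $k$. Every grid interval splits into at most $2J$ dyadic ones. Put

$$Y_e=\sum_{(k,l)\text{ dyadic}}w_e(l)\Big[\varphi\Big(\frac{s_e(k)}{s_e(l)}\Big)+\ln\frac{\rho_e(k)}{\omega_e}\Big].$$

All terms are nonnegative. Apply Lemma 4(iii), and telescope over the dyadic intervals of each length. This gives

$$\sum_eY_e\le11(J+1)\,n\ln n .\tag{6}$$

Fix $e$, and let $\hat\omega$ be an independent copy of $\omega_e$. Let $\hat Y_e$ be the value of $Y_e$ when $\omega_e$ is replaced by $\max\{\omega_e,\hat\omega\}$. This replaces $U_e$ by the minimum of two exponential variables, whose density is at most twice that of $U_e$. Hence

$$\mathbb E\hat Y_e\le2\,\mathbb EY_e .\tag{7}$$

*Charging the changes.* Fix the original margins and a family of intervals for $e$. Put

$$\zeta=(1000WJ)^{-2},\qquad \xi=\zeta/(6J),\qquad \ell(k)=\ln\rho_e(k)\ge0 .$$

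For $\alpha\in\{0,\zeta,2\zeta,\dots\}$, consider the intervals at whose right end $\ell\in[\alpha,\alpha+\zeta)$. Let these ends be $l_1<\dots<l_{N_\alpha}$, and put $l_0=0$. The block $[l_{h-1},l_h]$ contains the $h$th of these intervals.

We claim that each block contains a dyadic interval whose term in $\hat Y_e$ is at least $\xi^2/(100W^2)$ whenever $\ln\hat\omega$ lies in a certain range of length $\xi$. This range lies in $[\alpha-\zeta,\alpha+4\zeta]\cap[0,\ln W)$. There are two cases.

*Case 1: $\ell$ leaves $(\alpha-\zeta,\alpha+2\zeta)$ in the block.*

If $\ell\ge\alpha+2\zeta$ somewhere, then it later descends across $[\alpha+\zeta,\alpha+2\zeta]$. This always happens in the first block, since $\rho_e(0)\ge n^2$ at index 0. Otherwise $\ell$ starts at a value of at least $\alpha$ and descends across $[\alpha-\zeta,\alpha]$.

Split the descent into dyadic intervals. On one of them, $(k,l)$, the function $\ell$ descends across a subrange of length $\zeta/(2J)=3\xi$. Let $\ln\hat\omega$ lie in its middle third. Lemma 5(c) gives weight at least $\xi/(100W^2)$ at $l$. The pair at $k$ is unchanged, by Lemma 5(a) or because $k=0$. So the logarithmic term is at least $\xi$.

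*Case 2: $\ell$ stays in $(\alpha-\zeta,\alpha+2\zeta)$ throughout the block.*

The arc changes while its depth is almost constant. Hence $\ln s_e$ varies by at least $\ln1.9-3\zeta\ge1/2$. On some dyadic interval $(k,l)$ in the block it varies by at least $1/(4J)$.

Let $\ln\hat\omega\in[\alpha+3\zeta,\alpha+3\zeta+\xi]$. Lemma 5(c) again gives weight at least $\xi/(100W^2)$ at $l$. By Lemma 5(b), $\ln s_e(k)$ and $\ln s_e(l)$ each move by at most $20W\sqrt{5\zeta}\le1/(16J)$. They still differ by at least $1/(8J)$, so the $\varphi$ term is at least $1/(192J^2)\ge\xi$. This proves the claim.

The density of $\ln\hat\omega$ at $u\in(0,\ln W)$ is at least $q\exp(-qu-1)$. On the ranges above it is at least $\exp(-q\alpha)/3$. Different blocks give different dyadic intervals. Each number lies in at most six of the sets $[\alpha-\zeta,\alpha+4\zeta]$. Taking the expectation over $\hat\omega$ alone, we obtain

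$$\sum_\alpha N_\alpha\exp(-q\alpha)\le1800\,W^2\xi^{-3}\;\mathbb E_{\hat\omega}\hat Y_e .$$

The left side bounds the sum for the chosen family, and the right side does not depend on the family. So $V_e\le\tilde O(W^8)\,\mathbb E_{\hat\omega}\hat Y_e$. Now use (6) and (7). □

### 4.3. Covering arcs by rectangles

We use the following theorem of Bartal [15]. There is $\kappa=O(\log n)$, $\kappa\ge1$, with this property. For every pseudometric on $2n$ points and every $h>0$, there is a random partition into parts of diameter less than $h$ such that each closed ball of radius $h/\kappa$ lies in one part with probability at least $1/2$.

**Lemma 7.** *For every pseudometric on $S\cup D$ and every $h>0$ there exist*

(a) *$O(\log n)$ partitions into parts of diameter less than $h$, such that each ball of radius $h/\kappa$ lies in a part of one of them;*

(b) *$O(\log n)$ rectangles that cover all arcs of length at least $h$ and contain only arcs of length at least $h/\kappa$.*

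**Proof.** Independent repetitions and a union bound give (a).

For (b), colour each part of a random partition red or blue at random. Let $S'$ consist of the supply nodes whose ball of radius $h/\kappa$ lies in a red part. Let $D'$ consist of the demand nodes in blue parts. Every arc of $S'\times D'$ has length at least $h/\kappa$. An arc of length at least $h$ belongs to $S'\times D'$ with probability at least $1/8$. Repeat independently. □

At a time $t\ge0$ the widths extend to the metric $\|B(p_i-p_j)\|$ on all nodes. By (2),

$$B^{-2}=\sum_e(w_e/\nu_e^2)\,a_ea_e^T.$$

So the square of this metric is the effective resistance in a connected network with conductances $w_e/\nu_e^2$.

We need two classical facts about a connected network with Laplacian $L$. First, eliminating the nodes outside a set $T$ gives a connected network on $T$. Its Laplacian $L_T$ satisfies $\chi^TL_T^+\chi=\chi^TL^+\chi$ for all vectors $\chi$ supported on $T$ with sum zero, where $+$ denotes the pseudoinverse [16]. Second, in a connected network on $N$ nodes, the sum over the edges of conductance times effective resistance is $N-1$ [17].

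The next lemma says that arcs whose widths grow by a large factor are concentrated in few places.

**Lemma 8.** *Let $0\le t'<t$ and $h>0$. There are at most $144(\Phi(t)-\Phi(t'))$ balls of radius $10^5h$ in the metric at $t'$ such that every arc with $\nu_e(t')\le h$ and $\nu_e(t)\ge600h$ has both ends in one of them.*

**Proof.** Compare the optimum at $t$ with the optimum at $t'$, and let $\Delta$ be the number of eigenvalues of $C$ outside $[1/2,2]$. Lemma 4(i) gives $\Delta\le6(\Phi(t)-\Phi(t'))$.

Let $B_1,B_2$ be the two matrices, in either order. A subspace on which $\|B_1a\|>2\|B_2a\|$ for all $a\ne0$ has dimension at most $\Delta$.

Suppose that a set $T$ of nodes has pairwise distances at least $300\theta$ in the first metric. Suppose also that it is divided into $N_0$ classes, each lying in a ball of radius $\theta$ in the second metric. We first show that

$$|T|-N_0\le\Delta+|T|/50 .\tag{8}$$

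For $\chi\in\mathbb R^T$ with sum zero, put $a(\chi)=\sum\chi_ip_i$. This map is injective, and $\|B_1a(\chi)\|^2=\chi^TL_T^+\chi$. The two facts above give $\operatorname{tr}L_T\le2|T|/(300\theta)^2$. Hence

$$\|B_1a(\chi)\|^2\ge450\theta^2\|\chi\|^2$$

on a subspace of codimension at most $|T|/100$.

Now consider the vectors $\chi$ with sum zero on each class. They form a space of dimension $|T|-N_0$. On this space we may subtract from each $p_i$ the vector of the centre of its ball. So the form $\|B_2a(\chi)\|^2$ has trace at most $|T|\theta^2$. It is at most $100\theta^2\|\chi\|^2$ on a subspace of codimension at most $|T|/100$. Intersecting the two subspaces proves (8).

Among the arcs in the statement, choose a maximal family such that ends of different arcs are at distance at least $300^2h$ at time $t'$. Let it have $N$ arcs. By maximality, the balls of radius $10^5h$ around its $2N$ ends have the required covering property. It remains to prove that $N\le12\Delta$.

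Let $T_1$ be a maximal set of these ends with pairwise distances at least $300h$ at time $t$. At time $t'$ it lies in at most $N$ balls of radius $h$. So (8) gives $|T_1|\le1.04N+\Delta$.

Divide all $2N$ ends into $|T_1|$ classes, by assigning each end to a member of $T_1$ at distance less than $300h$ at time $t$. The two ends of an arc fall into different classes. Inside the classes we can form at least $(2N-|T_1|)/2$ disjoint pairs of nodes.

Choose one end of each arc at random. Each of these pairs is chosen entirely with probability $1/4$. So some choice $T_2$ of $N$ ends meets at most $N-(2N-|T_1|)/8$ classes. Apply (8) to $T_2$, with the two times exchanged and $\theta=300h$. We get

$$(2N-|T_1|)/8\le\Delta+N/50.$$

Together with the bound on $|T_1|$, this gives $0.8N\le9\Delta$. □

### 4.4. Sampling with ratio tests

Beame et al. [18] proved the following. Suppose that one may ask whether two disjoint sets of nodes of a graph on $2n$ nodes are joined by an edge. Then the number of edges can be estimated within a factor $1\pm\eta$, with probability at least $2/3$, using $(\eta^{-1}\log n)^{O(1)}$ questions. We combine this with the rejection method of Jerrum et al. [19].

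**Lemma 9.** *Given a rectangle and prices, let $A$ be the set of its arcs whose reduced cost is at most a given number. Let $\lambda>0$. There is a procedure that, conditional on an event of probability at least $1-n^{-10}$, reports each arc of $A$ independently with probability $1-\exp(-\lambda)$ and uses $\tilde O(1+\lambda|A|)$ ratio tests in expectation.*

**Proof.** One test decides whether a subrectangle meets $A$. Arrange subrectangles in a binary tree of height at most $h=2\lceil\log_2n\rceil$, whose leaves are single arcs.

When a node of this tree is first needed, estimate its number of arcs in $A$ within a factor $1\pm1/(8h)$. By taking medians, $\tilde O(1)$ tests per estimate suffice to make the estimates of all nodes accurate with probability at least $1-n^{-10}$. Condition on accurate estimates, and let $\hat N$ be the estimate at the root. We may assume that $A$ is nonempty.

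Descend from the root, choosing each child with probability proportional to its estimate. An arc $e\in A$ is reached with a probability $\pi_e\ge1/(2\hat N)$, which is known after the descent. Accept it with probability $1/(2\hat N\pi_e)$.

Make a Poisson number of descents, with mean $2\lambda\hat N$. The numbers of acceptances of the arcs of $A$ are then independent Poisson variables of mean $\lambda$. Report the arcs accepted at least once. □

## 5. The algorithm and its proof of correctness

### 5.1. The algorithm

Each arc has an *exposure* $\mu_e$, which never decreases. The algorithm knows $c_e$ and $U_e$ for the arcs of

$$H=\{e:U_e\le\mu_e\}.$$

The operation PROBE$(R,\alpha,\lambda)$ adds $\lambda$ to the exposure of every arc of the rectangle $R$ whose current slack is at most $\alpha$. It reports the arcs that enter $H$. We treat it as a primitive for now, and implement it in the proof of Theorem 12. Put

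$$K=10^6\kappa^2,\qquad\Lambda=10\cdot2^qK^{2q^2}\ln n,\qquad\eta_0=(500W)^{-2}.$$

The algorithm visits times $0=t_0<t_1<\cdots$. For $k\ge1$, the *parent* $k'$ of $k$ is obtained by setting to zero the lowest nonzero digit of $k$ in base $\lceil W\rceil$.

At step $k$, let $t,y,\nu$ refer to step $k$ and let $t',y',\nu'$ refer to step $k'$, in the coordinates of $Q(E,tc)$. The quantity

$$\psi_e=s_e(t')-\frac{t'}{t}s_e(t)=a_e\cdot\Big(\frac{t'}{t}y-y'\Big)$$

is known without reading $c_e$. Its absolute value is the length of $e$ in a pseudometric on the nodes.

For powers of two $\alpha,\beta\in[n^{-5},n^4]$ we build three families of rectangles. No tests are needed for this.

- $\mathcal R_\beta$ comes from Lemma 7(b). It covers the arcs with $\nu_e\ge\beta$, and contains only arcs with $\nu_e\ge\beta/\kappa$.
- $\mathcal G_\alpha$ comes from Lemma 7(b). It covers the arcs with $|\psi_e|\ge2\kappa\alpha$, and contains only arcs with $|\psi_e|\ge2\alpha$.
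- $\mathcal C_\beta$ comes from Lemma 8 with $h=2\beta/K$. Apply Lemma 7(a) to the metric at $t'$, with diameter bound $10^5\kappa h$. For each ball of Lemma 8, select a part $P$ containing it, and take the rectangle $(P\cap S)\times(P\cap D)$.

The set $\mathcal C_\beta$ has at most $144(\Phi(t)-\Phi(t'))$ rectangles, and each arc lies in $O(\log n)$ of them. It covers the arcs with $\nu'_e\le2\beta/K$ and $\nu_e\ge\beta$. It contains only arcs with $\nu'_e\le\beta/(2\kappa)$.

**Algorithm 1** RANDOM_MARGINS

1. Draw the variables $U_e$, set $t_0=0$ and solve $Q(E,0)$.
2. Set $\mu_e=\Lambda\rho_e(0)^{-q}$ for all $e$, and read the costs of the arcs in $H$.
3. For $k=1,2,\dots$ do the following.
   - Solve (TP) on $H$, and test $E$ with the resulting prices $z$. If no reduced cost is negative, return the assignment in the optimal tree.
   - Choose $\tau$ as in Lemma 10, set $t_k=t_{k-1}+\tau$, and solve $Q(H,t_kc)$.
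   - For all $\alpha,\beta$, all $R\in\mathcal R_\beta$ and all $R'\in\mathcal G_\alpha\cup\mathcal C_\beta$ with $R\cap R'\neq\emptyset$, call PROBE$(R\cap R',\ \alpha,\ \Lambda(4\beta/\alpha)^q)$.

### 5.2. Proof of correctness

**Lemma 10.** *Suppose that $H$ contains every arc with $\rho_e(t)\le2\omega_e$, and that the optimal prices $z$ for $H$ leave a negative reduced cost. With $O(\log n)$ tests one can find $\tau>0$ such that $Q(H,(t+\tau)c)$ and $Q(E,(t+\tau)c)$ have the same optimum, and*

$$\Phi(t+\tau)\ge\Phi(t)+\eta_0 .$$

**Proof.** The set $H$ contains all tight arcs at time $t$. So it carries a feasible flow, and the two programs have the same optimum at $t$.

Put $\sigma^H_e=c_e-a_e\cdot z$, and let $-\gamma<0$ be its minimum over $E$. Let $\tau^*$ be the largest $\tau$ such that

$$s_e(t)+4\tau\sigma^H_e\ge0\qquad(e\in E).$$

For a given $\tau>0$, one test on $E$ with prices $(y+4\tau z)/(t+4\tau)$ decides this condition. All slacks are at least $n^{-4}$. By (3), applied to $Q(H,t\sigma^H)$, an arc with $\sigma^H_e<0$ has slack at most $d$. Hence $n^{-4}\le4\gamma\tau^*\le d$, and $O(\log n)$ tests find $\tau_1\in[\tau^*/2,\tau^*]$.

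Let $\Phi_H(t)$ be the value of $Q(H,t\sigma^H)$. This function is known, continuous and nondecreasing. Let $\tau_2$ be the least number with $\Phi_H(t+\tau_2)=\Phi_H(t)+\eta_0$, or $\infty$ if there is none. Take $\tau=\min\{\tau_1,\tau_2\}$.

Mark the optimum for $H$ at time $t+\tau$ by $+$. Compare it with the optimum at $t$. Lemma 4(ii) gives $\operatorname{dist}\le1/100$. Since $\nu_e\le s_e$, every arc satisfies

$$\nu_e^+\le\tfrac{100}{99}\nu_e,\qquad|s_e^+-s_e-\tau\sigma_e^H|\le s_e/99 .\tag{9}$$

As $\tau\sigma^H_e\ge-s_e/4$, we obtain $\rho^+_e\ge\rho_e/2$. So the arcs outside $H$ satisfy their constraints, and the two optima coincide.

Suppose that $\tau=\tau_2$. Restricting (TP) cannot lower its value, so $b\cdot z\ge b\cdot z^*$. Therefore

$$\Phi(t+\tau)-\Phi(t)=\eta_0+\tau\,b\cdot(z-z^*)\ge\eta_0 .$$

Suppose that $\tau=\tau_1$. By (9), an arc attaining $\tau^*$ has $s_e^+\le(7/8+1/99)s_e$. If $\Phi$ had increased by at most $\eta_0$, the proof of (9) would also apply with $\sigma\ge0$ in place of $\sigma^H$. It would give $s_e^+\ge\frac{98}{99}s_e$, a contradiction. □

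**Lemma 11.** *Suppose that $U_e\le10\ln n$ for all $e$. Then Algorithm 1 computes the optimum of $Q(E,t_kc)$ at every step $k$, and it stops after $\tilde O(nW^2)$ steps.*

**Proof.** We prove by induction that the pair computed at $t_k$ is this optimum, and that after step $k$ the set $H$ contains every arc with $\rho_e(t_k)\le2\omega_e$.

The first assertion is clear for $k=0$, and follows from Lemma 10 for $k>0$. Lemmas 3 and 10 also give $k\le11n\ln n/\eta_0<n^2$. Since $W^q=n^2$, the number $k$ has at most $q$ digits.

Let $\rho_e(t_k)\le2\omega_e$. By (3), the slack of $e$ has been at most $2Wd+2d\le n^3$ at all steps so far. Follow the parents from $k$ to the first index $l$ for which either $l=0$ or

$$\rho_e(t_{l'})\ge K^2\rho_e(t_l).$$

Then $\rho_e(t_l)\le K^{2q}\rho_e(t_k)$.

We claim that $e$ received exposure at least $\Lambda\rho_e(t_l)^{-q}$ at step $l$. For $l=0$ this is the initialization. For $l>0$, choose $\alpha,\beta$ with $\alpha/2<s_e(t_l)\le\alpha$ and $\beta\le\nu_e(t_l)<2\beta$. Then $\mathcal R_\beta$ covers $e$. Moreover, one of the following holds.

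- $s_e(t_{l'})\ge Ks_e(t_l)$. Then $\psi_e\ge(K-1)\alpha/2\ge2\kappa\alpha$, so $\mathcal G_\alpha$ covers $e$.
- $\nu_e(t_{l'})\le\nu_e(t_l)/K$. Then $\mathcal C_\beta$ covers $e$.

In both cases a probe adds $\Lambda(4\beta/\alpha)^q\ge\Lambda\rho_e(t_l)^{-q}$ to $\mu_e$. This proves the claim. Consequently

$$\mu_e\ge\Lambda K^{-2q^2}(2\omega_e)^{-q}=10\,\omega_e^{-q}\ln n\ge U_e .$$

For the last inequality, note that $U_e\le\omega_e^{-q}$ if $U_e\le1$, and that $\omega_e=1$ otherwise. So $e\in H$. □

We can now prove the main result.

**Theorem 12.** *For every $\varepsilon>0$ there is a randomized algorithm that reads the costs only through ratio tests (1), always returns an optimal assignment, and performs $O(n^{1+\varepsilon})$ tests in expectation on every fixed real $n\times n$ matrix. For $n\ge2$, every algorithm that never errs needs at least $n$ tests.*

**Proof.** We first count probes and exposure, under the hypothesis of Lemma 11.

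Group the steps $k\ge1$ by the position and the value of their lowest nonzero digit. There are $O(W)$ groups. Within a group, the intervals $[t_{k'},t_k]$ have disjoint interiors. Step $k$ makes $\tilde O(1+\Phi(t_k)-\Phi(t_{k'}))$ probes, so there are $\tilde O(nW^2)$ probes in all.

Let an arc $e$ receive exposure from a probe with parameters $\alpha,\beta$ at step $k$. Then $s_e\le\alpha$ and $\nu_e\ge\beta/\kappa$. So the amount received is at most

$$\Lambda(4\kappa)^q\rho_e(t_k)^{-q}=\tilde O\big(\rho_e(t_k)^{-q}\big).$$

Moreover, $e$ changes on $[t_{k'},t_k]$. If $R'\in\mathcal C_\beta$, this holds because $\nu'_e\le\beta/(2\kappa)\le\nu_e/2$. If $R'\in\mathcal G_\alpha$, then $|\psi_e|\ge2\alpha$ and $\psi_e\ge-\alpha$, so

$$s_e(t_{k'})\ge\psi_e\ge2\alpha\ge2s_e(t_k).$$

Each arc lies in $\tilde O(1)$ probed rectangles per step. The arcs of depth greater than $W/2$ have $\sum\rho_e^{-q}\le2^q$ at each step. The other arcs contribute $\tilde O(\sum_eV_e)$ in each group. The initial exposure is bounded in the same way, using the interval $[-1,0]$. Thus the total exposure is

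$$\tilde O\Big(nW^2+W\sum_eV_e\Big).\tag{10}$$

By Lemma 6, the expectation of this bound is $\tilde O(nW^9)$.

We next implement the probes. After the initialization, discard $U_e$ for all $e\notin H$. These arcs have $U_e>\mu_e\ge\rho_e(0)^{-q}$. For any such value of $U_e$, the constraint of $e$ is either not tight or has margin 1. So replacing the discarded values by any values $U_e>\mu_e$ leaves the initial optimum and $H$ unchanged.

Conditional on the retained information, the variables $U_e-\mu_e$ for $e\notin H$ are therefore independent exponentials. Probes preserve this property. Hence a probe of rate $\lambda$ brings each affected arc outside $H$ into $H$ independently, with probability $1-\exp(-\lambda)$.

Lemma 9 produces exactly this distribution, with prices $y/t_k$ and reduced cost bound $\alpha/t_k$. When a new arc is reported, we read its cost and compute its previous exposure from the list of earlier probes. We then draw $U_e$ from its conditional distribution. The expected number of arcs read at the initialization is also $\tilde O(nW^8)$: such an arc either has $U_e\le W^{-q}$, which happens for at most one arc in expectation, or is covered by the following observation.

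For fixed other margins, let $\rho^\circ_e$ be the initial depth of $e$ when $\omega_e=1$. By Lemma 5(a), its initial depth is at least $\rho^\circ_e$ for every value of $U_e$. So it enters $H$ with probability at most $\Lambda(\rho_e^\circ)^{-q}$. Since $\omega_e=1$ with probability $\exp(-1)$, this is at most three times its expected initial exposure.

We abandon the run and use Lemma 1 if it reaches $n^2$ tests, or if one of its steps is undefined. The result is always optimal, because Algorithm 1 returns only after a test has verified dual feasibility. Falling back after $n^2$ tests at most doubles the number of tests.

A run has at most $n^2$ probes. So the probability that some $U_e$ exceeds $10\ln n$, or that some application of Lemma 9 fails, is $O(n^{-8})$. Only then can a step be undefined. Given the past, a probe that affects a set $A$ costs $\min\{n^2,\tilde O(1+\lambda|A|)\}$ tests in expectation. The sum of these bounds is at most $n^4$ on the exceptional event, and otherwise it is bounded as in (10). Each step uses $O(\log n)$ further tests.

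The expected number of tests is therefore

$$\tilde O(nW^9)=\tilde O(n^{1+18/q}).$$

Choose $q>18/\varepsilon$, and use Lemma 1 for small $n$.

For the lower bound, suppose that with positive probability an algorithm outputs an assignment containing an arc that no test has returned. This then happens with positive probability for one particular arc. Raising its cost sufficiently changes no answer in those runs and makes their output wrong. So all $n$ arcs of the output must have been returned by tests. □

## 6. Conclusions

The count $n(n-1)/2$, shown in [6] to be attained by the dual forest algorithm, belongs to the problem as well as to that algorithm. Together with the $n$ initial tests, it is the exact worst case optimum for deterministic algorithms that read the costs through ratio tests. With randomization, the same operation solves every real instance with $n^{1+o(1)}$ tests in expectation, and the exponent 1 cannot be lowered.

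We have not bounded the work between tests. It remains open whether the factor $n^{\varepsilon}$ can be replaced by a power of $\log n$ for tests of the form (1), and whether a comparable bound holds when each test is confined to one row.
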